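# RESIDUAL CONVERGENCE AND A PARITY EFFECT IN SIMULATION-BASED ITERATIONS FOR SINGULAR LINEAR SYSTEMS WITH MONOTONE SAMPLES

Claude

*Autonomous unpublished manuscript*

We study the proximal and extragradient iterations for a consistent singular system $Ax=b$, run with a constant stepsize on the running averages of i.i.d. samples. The samples have moments of all orders, and the sample matrices are positive semidefinite but need not be symmetric. For the extragradient iteration their norms must be below the inverse stepsize. We give an algebraic condition that is necessary and sufficient for the residual $Ax_k-b$ to converge to zero almost surely. If $A\neq0$, the matrix noise is skew-symmetric, and the noise is otherwise nondegenerate, the condition says that the nullity of $A$ is even. In that model, odd nullity makes the residual unbounded, while for even nullity the iterates and the residuals have upper growth exponents exactly $1/4$ and $-1/4$.

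*Keywords and phrases:* Singular system, simulation, proximal method, extragradient method, monotone operator, bilinear game.

**1. Introduction.** Let $Ax=b$ be a consistent system in which $A$ is a nonzero singular $n\times n$ matrix. Suppose that $A$ and $b$ are available only through the averages

$$A_k=\frac1k\sum_{t=1}^kW_t,\qquad b_k=\frac1k\sum_{t=1}^kv_t \tag{1}$$

of i.i.d. unbiased samples, and that we run the iteration

$$x_k=x_{k-1}-\gamma G_k(A_kx_{k-1}-b_k) \tag{2}$$

with a constant stepsize $\gamma>0$. The choice $G_k=(I+\gamma A_k)^{-1}$ gives the proximal method [Roc76], and $G_k=I-\gamma A_k$ gives the extragradient method [Kor76]. Both are designed for monotone problems, that is, for positive semidefinite $A$.

Wang and Bertsekas [WB13] found two situations in which the residual $r_k=Ax_k-b$ of an iteration of the form (2) tends to zero without the stabilization that they developed in [WB14]. In the first, $A_k$ has the same nullspace as $A$. In the second, the proximal method is applied to the normal equations. They also showed that the residual of the plain proximal method can be unbounded [WB13, Example 11]. In that example, however, the estimates $A_k$ are not always positive semidefinite, so the simulation destroys the property on which the method relies.

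We ask what happens when the simulation preserves monotonicity, as it does whenever each sample is itself a convex-concave quadratic saddle point problem. Every step is then nonexpansive, but this does not settle the matter. It allows $x_k$ to grow like $k^{1/2}$, while $A_k-A$ decays like $k^{-1/2}$, and the residual is driven by their product.

We answer the question for samples with moments of all orders, with a stepsize restriction in the extragradient case. The residual converges if and only if a small linear system, obtained by compressing the noise to a part of the nullspace of $A$, is generically consistent. There are three main consequences.

(a) Under nondegenerate skew-symmetric noise, the residual converges if and only if the nullity of $A$ is even. It is unbounded for $A=\mathrm{diag}(1,0)$ and tends to zero for $A=\mathrm{diag}(1,0,0)$.

(b) For a bilinear game with nondegenerate noise in its data, the residual converges if and only if the two players have the same number of variables.

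(c) In the convergent cases of (a) and (b), the residual has upper exponent exactly $-1/4$, and the iterates are unbounded with upper exponent exactly $1/4$.

Section 2 contains the statements, examples, and related work. Sections 3 and 4 prove the two directions of the criterion, and Section 5 determines the exponents.

We write $M'$, $\mathbf N(M)$ and $\mathbf R(M)$ for the transpose, nullspace and range of a matrix. Vector norms are Euclidean, and matrix norms are the induced ones. The notation $M\succeq0$ means $x'Mx\ge0$ for all $x$, with no symmetry implied. The letter $c$ denotes a positive constant that may change from line to line. We write $w_k\lesssim a_k$ if, with probability 1 (w.p.1), $\|w_k\|=O(k^\varepsilon a_k)$ for every $\varepsilon>0$. We write $w_k=O_*(a_k)$ if the $L^p$ norm of $w_k$ is $O(a_k)$ for every finite $p$. The initial iterate $x_0$ is deterministic and arbitrary.

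**2. Iterations with monotone samples.**

2.1. *The compressed system.* The following assumption is in force throughout.

ASSUMPTION 1.

(a) The pairs $(W_t,v_t)$ are i.i.d., with mean $(A,b)$ and finite moments of all orders.

(b) $W_t\succeq0$ w.p.1.

(c) Either $G_k=(I+\gamma A_k)^{-1}$, or else $G_k=I-\gamma A_k$ and $\gamma\|W_t\|<1$ w.p.1.

Fix a solution $x^*$ and define the zero-mean noise

$$\xi_t=\gamma\,(W_t-A,\ v_t-W_tx^*).$$

Let $\mathcal L$ be the smallest linear space that contains $\xi_t$ w.p.1, with the Euclidean norm of $\Re^{n^2+n}$. The covariance $\Gamma$ of $\xi_t$ is nonsingular on $\mathcal L$.

If $u\in\mathbf N(A)$, then $u'W_tu$ is nonnegative with mean zero. It therefore vanishes, and $(W_t+W_t')u=0$. Hence $\mathbf N(A)=\mathbf N(A')$, and $E'u=-Eu$ for all $(E,e)\in\mathcal L$.

Let $\mathcal U$ be the largest subspace of $\mathbf N(A)$ that is invariant under all these matrices $E$. We call it the *hidden subspace*. By the preceding identities, $\mathcal U^\perp$ is also invariant under the samples. Thus iteration (2) splits into two parts, and the part in $\mathcal U$ has no effect on the residual.

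Let the columns of $U$ and $V$ be orthonormal bases of $\mathbf N(A)\cap\mathcal U^\perp$ and $\mathbf N(A)^\perp$, and let $\nu$ be the number of columns of $U$. As in the nullspace decomposition of [WB13], put

$$y_k=U'(x_k-x^*),\qquad z_k=V'(x_k-x^*).$$

Since $r_k=AVz_k$, the norms of $r_k$ and $z_k$ agree up to constant factors. For $\zeta=(E,e)\in\mathcal L$ define

$$X(\zeta)=U'EU,\qquad C(\zeta)=V'EU,\qquad m(\zeta)=U'e. \tag{3}$$

The matrix $X(\zeta)$ is skew-symmetric. The *compressed system* is

$$X(\zeta)y=m(\zeta). \tag{4}$$

We call it *generically consistent* if it has a solution for Lebesgue almost every $\zeta\in\mathcal L$. This includes the case $\nu=0$.

Linear algebra over the field of rational functions on $\mathcal L$ shows that exactly one of two alternatives holds. In the first, there are a polynomial vector $p$ and a polynomial $q\not\equiv0$ with

$$Xp=qm. \tag{5}$$

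Since $X$ and $m$ are linear, we may take $p$ and $q$ homogeneous of the same degree. In the second, there is a polynomial row vector $\psi$ with

$$\psi X\equiv0,\qquad \psi m\not\equiv0. \tag{6}$$

Generic consistency is the first alternative.

Finally, we call the noise *observable* if, for some $\zeta\in\mathcal L$, the matrix with block rows $C(\zeta)X(\zeta)^j$, $0\le j<\nu$, has rank $\nu$. This is Kalman's rank condition.

2.2. *Main results.*

PROPOSITION 1 (Criterion for Convergence of Residuals). *Let Assumption 1 hold.*

(a) *If system (4) is generically consistent, there is $\theta>0$ such that $r_k=O(k^{-\theta})$ w.p.1.*

(b) *Otherwise $r_k$ does not converge to zero in probability, and $\limsup_k\|r_k\|>0$ w.p.1. If in addition the noise is observable, then $\limsup_k\|r_k\|=\infty$ w.p.1.*

The criterion involves the sampling distribution only through its mean and the affine span of its support. To identify the rate we need more structure.

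ASSUMPTION 2.

(a) For every $\zeta\in\mathcal L$ there is $h\in\mathcal L$ such that $X(h)$ is orthogonal and commutes with $X(\zeta)$.

(b) There is $\zeta^*\in\mathcal L$ such that $X(\zeta^*)$ has nullity 2 and $m(\zeta^*)\notin\mathbf R(X(\zeta^*))$.

PROPOSITION 2 (Exact Exponents). *Under Assumptions 1 and 2(a), we have $y_k\lesssim k^{1/4}$ and $r_k\lesssim k^{-1/4}$. If Assumption 2(b) also holds and the noise is observable, then w.p.1*

$$\limsup_{k\to\infty}\frac{\log\|y_k\|}{\log k}=\frac14,\qquad \limsup_{k\to\infty}\frac{\log\|r_k\|}{\log k}=-\frac14 .$$

2.3. *Examples.*

EXAMPLE 1 (Parity of the Nullity). Let $A\succeq0$ and let $W_t-A$ be skew-symmetric. Suppose that its entries above the diagonal and the entries of $v_t$ have a nonsingular joint covariance. Then $\mathcal L$ consists of all pairs $(E,e)$ with $E$ skew-symmetric. These matrices have no common proper nonzero invariant subspace, so $\mathcal U=\{0\}$ and $\nu$ is the nullity of $A$. Moreover $X$, $C$ and $m$ vary freely, subject only to $X'=-X$.

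The noise is observable: take $X$ with simple eigenvalues, and a row of $C$ that annihilates none of its eigenvectors. If $\nu$ is odd, every $X$ is singular and system (4) is not generically consistent. If $\nu$ is even, $X$ is orthogonally similar to a direct sum of multiples of $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Replacing each multiplier by 1 verifies Assumption 2(a), and Assumption 2(b) is immediate. Thus w.p.1 *the residual is unbounded for odd nullity, and tends to zero with upper exponent $-1/4$ for even nullity.*

EXAMPLE 2 (Bilinear Games). Let

$$W_t=\begin{bmatrix}0&B_t\\-B_t'&0\end{bmatrix},$$

where $B_t$ is $n_1\times n_2$ and its mean $B$ has rank $d\ge1$. Suppose that the entries of $(B_t,v_t)$ have a nonsingular joint covariance. A suitable rank-one perturbation of $B$ maps any given nonzero vector out of $\mathbf N(A)=\mathbf N(B')\times\mathbf N(B)$, so $\mathcal U=\{0\}$. The matrix $X$ has the same block form as $W_t$, with an arbitrary $(n_1-d)\times(n_2-d)$ block $Y$, and $m$ is arbitrary. Hence *the residual converges if and only if $n_1=n_2$.*

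In that case all of Prop. 2 applies. For Assumption 2(a), replace all singular values of $Y$ by 1. For Assumption 2(b), take $Y$ of nullity 1. For observability, take $Y$ diagonal with distinct positive entries, and let one row of $C$ be $(0,\dots,0,1,\dots,1)$, with halves of equal length.

EXAMPLE 3 (Symmetric Samples). If $W_t$ is symmetric, then $W_tu=0$ for $u\in\mathbf N(A)$, so $\mathcal U=\mathbf N(A)$ and $\nu=0$. This is a nullspace-consistent case, already covered by [WB13, Prop. 5].

EXAMPLE 4 (Convergence by Adding Noise). Let $(W_t,v_t)$ be any samples satisfying Assumption 1(a),(b), and let $\sigma_t$ be independent fair signs, independent of the samples. Apply the proximal method in $\Re^{2n}$ to the samples

$$\begin{bmatrix}W_t&\sigma_tI\\-\sigma_tI&W_t\end{bmatrix},\qquad\begin{bmatrix}v_t\\0\end{bmatrix}.$$

The orthogonal matrix $\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ is now one of the noise matrices. It commutes with all the others, and it preserves the nullspace and the hidden subspace. Assumption 2(a) therefore holds, and the first half $x_k$ of the iterate satisfies $Ax_k-b\lesssim k^{-1/4}$.

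2.4. *Related methods.* The classical theory of the inexact proximal method [Roc76] requires summable errors, whereas the errors of the averages (1) are of order $k^{-1/2}$. Stochastic approximation methods use fresh samples, together with diminishing stepsizes [KNS13], [TCS26] or rapidly growing batches [IJOT17]. For bilinear games, Li et al. [LYL+22] prove convergence of averaged extragradient iterates with a constant stepsize, for a square nonsingular coupling matrix. Yoon and Loizou [YL26] give divergence examples for the same-sample stochastic extragradient method. These results do not cover iteration (2), in which all past samples are reused and the errors are far from being martingale differences. The closest results remain those of [WB13] and [WB14].

Several ideas in our proofs come from elsewhere. Lemma 6 follows the pattern of Norris's argument in the theory of hypoelliptic diffusions [Nor86]. Section 5 uses Gordin's martingale decomposition [Gor69], on a time scale that corresponds to enhanced dissipation by shear flows [BCZ17]. The exponent $1/4$ is analogous to the one in Dobrushin's theorem on additive functionals of a random walk [Dob55]. The singularity of skew-symmetric matrices of odd order also causes a parity effect in Kaplansky's theory of completely mixed games [Kap45].

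**3. Convergence of residuals.** From now on we translate, rescale, and discard the hidden subspace, so that

$$x^*=0,\qquad b=0,\qquad\gamma=1,\qquad\mathcal U=\{0\}.$$

Define

$$S_k=\sum_{t=1}^k\xi_t,\qquad \zeta_k=\frac{S_k}k,\qquad\eta_k=\frac{S_k}{\sqrt k},\qquad\epsilon_k=\|\zeta_k\|.$$

Let $X_k,C_k,m_k$ be the values of the maps (3) at $\zeta_k$. By the Marcinkiewicz–Zygmund inequality, $\eta_k=O_*(1)$.

3.1. *Reduction to an orthogonal iteration.*

LEMMA 1. *We have $\|I-G_kA_k\|\le1$ and $\|G_k\|\le2$. There are a matrix $T$ with $\|T\|<1$ and an invertible matrix $F$ such that*

$$y_k=e^{-X_k}y_{k-1}+m_k+O(\rho_k), \tag{7}$$

$$z_k=Tz_{k-1}-FC_ky_{k-1}+O(\epsilon_k+\rho_k), \tag{8}$$

*where $\rho_k=\epsilon_k\|z_{k-1}\|+\epsilon_k^2(1+\|x_{k-1}\|)$ and the implied constants are deterministic.*

PROOF. Let $G(M)$ denote $(I+M)^{-1}$ or $I-M$, according to the method. For $M\succeq0$ we have

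$$\|(I+M)x\|^2\ge\|x\|^2+\|Mx\|^2,$$

$$\|(I-M+M^2)x\|^2\le\|x\|^2-\|Mx\|^2+\|M^2x\|^2 .$$

The second inequality follows by expanding and using $(x-Mx)'M(x-Mx)\ge0$. With $M=A_k$ we obtain the first assertion. The matrix $H=V'AV\succeq0$ is invertible, so the same inequalities show that $T=I-G(H)H$ is a strict contraction. Also $F=G(H)$ is invertible.

We have $\|G_k-G(A)\|\le\epsilon_k$, so replacing $G_k$ by $G(A)=UU'+VFV'$ in Eq. (2) causes an error $O(\rho_k)$. Now multiply by $U'$ and by $V'$, and use $\|e^{-X}-I+X\|\le\|X\|^2/2$ for skew-symmetric $X$. □

In particular, $\|x_k\|\le\|x_0\|+2\sum_{j\le k}\epsilon_j$ and

$$\|z_k\|\le\|T\|\,\|z_{k-1}\|+O\big((\epsilon_k+\epsilon_k^2)(1+\|x_{k-1}\|)\big). \tag{9}$$

Hence $x_k=O_*(\sqrt k)$ and $z_k=O_*(1)$. By the Borel–Cantelli lemma,

$$\epsilon_k\lesssim k^{-1/2},\qquad x_k\lesssim k^{1/2},\qquad z_k\lesssim1. \tag{10}$$

We also obtain a zero-one law. A permutation of finitely many samples leaves $(A_k,b_k)$ unchanged for large $k$. By nonexpansiveness it changes $x_k$ by a bounded amount. Equation (9), applied to the difference, shows that it changes $z_k$ by an amount $\lesssim k^{-1/2}$. By the Hewitt–Savage law, $\limsup\|z_k\|$ is constant w.p.1, and for $a<1/2$ the event $\{z_k=O(k^{-a})\}$ has probability 0 or 1.

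For $k\ge s$ define

$$\Psi_{k,s}=e^{-X_k}\cdots e^{-X_{s+1}},\qquad u_{k,s}=\sum_{j=s+1}^k\Psi_{k,j}m_j,\qquad M_N=\max_{N\le k\le2N}\|u_{k,N}\|.$$

The matrices $\Psi_{k,s}$ are orthogonal, so Eq. (7) gives

$$y_k=\Psi_{k,s}y_s+u_{k,s}+O\Big(\sum_{j=s+1}^k\rho_j\Big). \tag{11}$$

If $\epsilon_j\le\epsilon\le1$ and $1+\|x_j\|\le\bar x$ for $s\le j\le k$, then Eq. (9) gives

$$\|z_k\|\le\|T\|^{k-s}\|z_s\|+O(\epsilon\bar x),\qquad\sum_{j=s+1}^k\rho_j=O\big((\epsilon+(k-s)\epsilon^2)\bar x\big). \tag{12}$$

3.2. *Blocks.* Fix $\varepsilon\in(0,1/100)$ and $\alpha\in(0,1]$; the value of $\alpha$ matters only in Section 5. For large $N$ put

$$\ell=N^\varepsilon,\qquad L=\lfloor(\alpha N)^{2/3}\rfloor,\qquad R=\lfloor N/L\rfloor,\qquad k_i=N+iL .$$

For $0\le i<R$, *block* $i$ consists of the times $k_i<k\le k_{i+1}$. We write

$$\Psi_i=\Psi_{k_{i+1},k_i},\qquad g_i=u_{k_{i+1},k_i},\qquad\omega_i=2+L^{-1/2}\max_{j\le L}\|S_{k_i+j}-S_{k_i}\|.$$

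By Doob's inequality, each moment of $\omega_i$ is bounded uniformly in $L$.

Let $\Omega_N$ be the event that $\epsilon_k\le\ell/\sqrt N$ for $N\le k\le2N$ and $\omega_i\le\ell$ for all $i$. Its complement has probability $O(N^{-p})$ for every $p$. All variables estimated below have polynomially bounded moments, so exceptional events of this size contribute $o(1)$ to their expectations. We will use the identity

$$\zeta_{s+j}=\frac s{s+j}\zeta_s+\frac{S_{s+j}-S_s}{s+j}. \tag{13}$$

If $s=k_i$ and $\epsilon_s\le\ell/\sqrt N$, it gives $\|\zeta_{s+j}-\zeta_s\|\le(\omega_i-1)\sqrt L/N$ for $j\le L$.

LEMMA 2. *Let $a>0$. If $\mathbf E[M_N]=O(N^{a+\delta})$ for every $\delta>0$, then $x_k\lesssim k^a$ and $z_k\lesssim k^{a-1/2}$.*

PROOF. By the Borel–Cantelli lemma, w.p.1 we have both $\Omega_N$ and $M_N\le\ell N^a$ whenever $N$ is a sufficiently large power of 2. Divide $[N,2N]$ into $O(\ell^3)$ intervals of length at most $N/\ell^3$. On one such interval, run iteration (2) from the zero vector at the left endpoint $s$, and let $\bar x$ be one plus the largest norm reached.

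Since $u_{k,s}=u_{k,N}-\Psi_{k,s}u_{s,N}$, Eqs. (11) and (12) give $\bar x\le1+2M_N+O(\bar x/\ell)$. Thus $\bar x=O(1+M_N)$. The actual iterates differ from this run by at most $\|x_s\|$, so

$$\max_{N\le k\le2N}\|x_k\|\le\|x_N\|+O(\ell^4N^a).$$

Summing over powers of 2, and recalling that $\varepsilon$ is arbitrary, we obtain $x_k\lesssim k^a$. Equation (9) then gives the bound on $z_k$. □

LEMMA 3. *On $\Omega_N$ we have $\|g_i\|\le\ell N^{1/6}$ and $M_N\le\max_{i\le R}\|u_{k_i,N}\|+\ell N^{1/6}$. If moreover $X_{k_i}y=m_{k_i}$, then $g_i=O(\ell(1+\|y\|))$.*

PROOF. The first two bounds follow from $L\ell/\sqrt N\le\ell N^{1/6}$. For the third, let $s=k_i$. Then

$$u_{k,s}-y=e^{-X_k}(u_{k-1,s}-y)+O\big((\|\zeta_k-\zeta_s\|+\epsilon_k^2)(1+\|y\|)\big).$$

The sum of $\|\zeta_k-\zeta_s\|+\epsilon_k^2$ over the block is at most $\ell L^{3/2}/N+\ell^2L/N=O(\ell)$. □

LEMMA 4. *Let $q\not\equiv0$ be a homogeneous polynomial on $\mathcal L$, with zero set $\mathcal Z$.*

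(a) *Uniformly in $h\in\mathcal L$ and $t\ge1$, we have $\mathbf P(\mathrm{dist}(h+S_k,\mathcal Z)\le t)=O(t/\sqrt k)$.*

(b) *For every $\delta>0$ there is $c>0$ such that $\mathbf P(|q(\eta_k)|\le k^{-\delta})=O(k^{-c})$.*

PROOF. We may assume that $q$ is not constant.

(a) In any unit ball, the points within distance $\tau\le1$ of the zero set of a nonzero polynomial have volume $O(\tau)$. The constant depends only on the degree and the dimension [BL21, Theorem 1.1]. Summing over a cover by unit balls, we obtain the same bound for the $\mathcal N(0,\Gamma)$ measure of the whole $\tau$-neighborhood. For i.i.d. vectors with a finite third moment, the Prokhorov distance between the law of $\eta_k$ and $\mathcal N(0,\Gamma)$ is $O(k^{-1/2})$ [Yur75]. Apply these two facts to the set $(\mathcal Z-h)/\sqrt k$.

(b) By the Łojasiewicz inequality [BCR98, Section 2.6], there is $\mu\ge1$ such that $|q(\eta)|\ge c\,\mathrm{dist}(\eta,\mathcal Z)^\mu$ on the unit ball. Put $\beta=\delta/(2\mu)$. By homogeneity, $\|\eta_k\|\le k^\beta$ and $|q(\eta_k)|\le k^{-\delta}$ together imply $\mathrm{dist}(\eta_k,\mathcal Z)=O(k^{-\beta})$. Now use part (a) and Markov's inequality. □

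PROOF OF PROPOSITION 1(a). If $\nu=0$, then $M_N=0$ and Lemma 2 applies. Otherwise take $p$ and $q$ as in Eq. (5), of degree $d$.

On $\Omega_N$, if $|q(\eta_{k_i})|>k_i^{-1/12}$, then $y=p(\eta_{k_i})/q(\eta_{k_i})$ solves $X_{k_i}y=m_{k_i}$ and is $O(\ell^dN^{1/12})$. The opposite inequality has probability $O(N^{-c})$ by Lemma 4(b). Since $R=O(N^{1/3})$ and $\|u_{k_i,N}\|\le\sum_{j<i}\|g_j\|$, Lemma 3 yields

$$\mathbf E[M_N]=O\big(\ell^{d+1}N^{5/12}+\ell N^{1/2-c}\big).$$

For small $\varepsilon$ this is $O(N^a)$ with $a<1/2$. Lemma 2 completes the proof. □

**4. Divergence of residuals.** In this section $\nu\ge1$. We will show that inconsistency of system (4) forces $y_k$ to reach the scale $\sqrt k$, and that the residual must then detect it. Put $\hat y_k=y_k/\sqrt k$. Equation (7) and the moment bounds give

$$\eta_k=\eta_{k-1}+k^{-1/2}\xi_k+O_*(1/k),\qquad\hat y_k=e^{-X_k}\hat y_{k-1}+O_*(1/k), \tag{14}$$

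where $X_k=k^{-1/2}X(\eta_k)$.

Call a random sequence $w_k=O_*(1)$ *negligible* if

$$\sum_{k\le N}\frac{\mathbf E\|w_k\|}k=o(\log N).$$

An $O_*(1)$ sequence that tends to zero in probability is negligible. If $w_k$ is negligible and $f_k=O_*(1)$, their product is negligible, because $\mathbf E[\|f_k\|\|w_k\|]\le K\,\mathbf E\|w_k\|+O(1/K)$ for every $K>0$. Also, $w_k$ is negligible if and only if $\|w_k\|^2$ is.

LEMMA 5. *If $\hat y_k$ is negligible, then system (4) is generically consistent.*

PROOF. Take expected norms in Eq. (8) and sum with weights $1/k$. Since $\|T\|<1$, we find that $z_k$ is negligible. Hence $\sqrt k\rho_k$ is negligible.

Suppose that Eq. (6) holds. Replacing $\psi$ by $(\psi m)\psi$, we may assume $\psi m\ge0$. Since $\psi(\eta_k)e^{-X_k}=\psi(\eta_k)$, Eq. (7) shows that $w_k=\psi(\eta_k)\hat y_k$ satisfies

$$w_k=\psi(\eta_k)\Big(\sqrt{1-1/k}\;\hat y_{k-1}+\frac{m(\eta_k)}k+O(\rho_k/\sqrt k)\Big).$$

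In the first term, expand $\psi(\eta_k)$ around $\eta_{k-1}$. The part that is linear in $\xi_k$ has mean zero, so

$$\mathbf E[w_k]-\mathbf E[w_{k-1}]=\frac1k\mathbf E[(\psi m)(\eta_k)]+\frac1k\mathbf E[f_k]$$

with $f_k$ negligible. By the central limit theorem and uniform integrability, $\mathbf E[(\psi m)(\eta_k)]$ has a positive limit. Thus $\mathbf E[w_N]\ge c\log N$ for large $N$, contradicting $w_N=O_*(1)$. □

LEMMA 6. *If $z_k\to0$ in probability, then $\hat y_k$ is negligible.*

PROOF. Let $\mathcal M$ be the set of polynomial row vectors $\psi$ on $\mathcal L$ for which $\psi(\eta_k)\hat y_k$ is negligible. It is closed under addition and under multiplication by polynomials. By Eqs. (8) and (14), it contains the rows of $C$. These are not all zero, since $\mathcal U=\{0\}$.

We first show that $\psi\in\mathcal M$ implies $\psi X\in\mathcal M$. Let $a_k$ be the expectation of $(\psi y)(\psi Xy)$ evaluated at $(\eta_k,\hat y_k)$. By Eq. (14) and Taylor expansion,

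$$a_k-a_{k-1}=-k^{-1/2}\,\mathbf E\big[(\psi Xy)^2+(\psi y)(\psi X^2y)\big]+O(1/k),$$

with the bracket evaluated at $(\eta_{k-1},\hat y_{k-1})$. Multiply by $k^{-1/2}$ and sum. The left side stays bounded, by summation by parts, because $a_k$ is bounded. The second term in the bracket is negligible. Therefore the first is negligible too, as claimed.

Next, let the rows of $\Phi$ be a maximal family in $\mathcal M$ that is linearly independent over the rational functions. Put

$$q=\det(\Phi\Phi'),\qquad Q=\Phi'\,\mathrm{adj}(\Phi\Phi')\,\Phi,\qquad P=Q/q .$$

Then $q\not\equiv0$, and where $q\ne0$ the matrix $P$ is the orthogonal projection on the row space of $\Phi$. The rows of $Q$ belong to $\mathcal M$. By maximality, $\psi(I-P)=0$ for every $\psi\in\mathcal M$. The first step now gives $PX(I-P)=0$. Since $X$ is skew-symmetric, it follows that $P$ and $Q$ commute with $X$.

The sequence $w_k=Q(\eta_k)\hat y_k$ is negligible. Write $\partial_h$ for the derivative in direction $h$. By Eq. (14) and the commutation just proved,

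$$e^{X_k}w_k=w_{k-1}+k^{-1/2}\,\partial_{\xi_k}Q(\eta_{k-1})\,\hat y_{k-1}+O_*(1/k).$$

The matrix $e^{X_k}$ is orthogonal, so

$$\mathbf E\|w_k\|^2-\mathbf E\|w_{k-1}\|^2=\frac1k\mathbf E\big\|\partial_{\xi_k}Q(\eta_{k-1})\hat y_{k-1}\big\|^2+\frac1k\mathbf E[f_k]$$

with $f_k$ negligible. Sum over $k$. Since $\xi_k$ is independent of the past and $\Gamma$ is nonsingular, the rows of $\partial_hQ$ belong to $\mathcal M$ for every $h\in\mathcal L$.

Consequently $(\partial_hP)(I-P)=0$. Together with its transpose, this gives $\partial_hP=P(\partial_hP)P$, which vanishes because $P^2=P$. The rational matrix $P$ is therefore constant.

The subspace $\mathbf N(P)$ is invariant under every $X(\zeta)$ and is annihilated by every $C(\zeta)$. Thus $U\mathbf N(P)\subset\mathcal U=\{0\}$, so $P=I$ and $q(\eta_k)\hat y_k$ is negligible. Finally, for every $\delta>0$,

$$\mathbf E\|\hat y_k\|\le\delta^{-1}\mathbf E\|q(\eta_k)\hat y_k\|+O\big(\mathbf P(|q(\eta_k)|\le\delta)^{1/2}\big).$$

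By the central limit theorem, the upper limit in $k$ of the last term tends to zero with $\delta$. □

The next lemma is a pathwise counterpart of Lemma 6 for observable noise. It will be used again in Section 5.

LEMMA 7. *Let the noise be observable, and let $q\not\equiv0$ be a $\nu\times\nu$ minor of the matrix with block rows $CX^j$, $0\le j<\nu$. Then $q$ is homogeneous. There are a deterministic constant $K_0$ and a sequence $e_k\lesssim1+k^{-1/4}\max_{j\le2k}\|x_j\|$ such that, for all $M\ge\max\{1,\|\eta_k\|\}$,*

$$M\,|q(\eta_k/M)|\,\|y_k\|\le K_0\sqrt k\,\sup_{j\ge k}\|z_j\|+e_k. \tag{15}$$

PROOF. Each row of the matrix is homogeneous, so $q$ is homogeneous. Below, $e_k$ denotes any sequence of the stated size.

By Eq. (13) and the Borel–Cantelli lemma, $\zeta_j-\zeta_k\lesssim k^{-3/4}$ uniformly for $k\le j\le k+\sqrt k+1$. For $k\le j\le k+\sqrt k$, Eqs. (7), (8) and (10) therefore give

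$$\|y_j-e^{-(j-k)X_k}y_k\|\le e_k,\qquad\sqrt k\,\|C_ky_j\|\le2\|F^{-1}\|\sqrt k\sup_{t\ge k}\|z_t\|+e_k .$$

Thus $f(t)=C(\eta_k)e^{-tX(\eta_k)}y_k$ obeys a bound of the second form at the points $t=(j-k)/\sqrt k$. Its derivative is at most $\|\eta_k\|^2\|y_k\|$ in norm, so the bound extends to all of $[0,1]$.

By the Cayley–Hamilton theorem, $f(t/M)$ solves a monic linear differential equation of order $\nu$ whose constant coefficients lie in a fixed bounded set. By compactness, the derivatives of order less than $\nu$ of such a function at 0 are bounded by a fixed multiple of its maximum on $[0,1]$. These derivatives are $\pm M\,C(\eta_k/M)X(\eta_k/M)^jy_k$. Cramer's rule gives Eq. (15). □

PROOF OF PROPOSITION 1(b). By Lemmas 5 and 6, $z_k$ does not converge to zero in probability. The constant $\limsup\|z_k\|$ is therefore positive.

Now let the noise be observable. By Lemma 5, $\hat y_k$ does not tend to zero in probability. Hence there are $c_0,K>0$ such that, for infinitely many $s$, the event

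$$\|y_s\|\ge c_0\sqrt s,\qquad\|x_s\|\le K\sqrt s,\qquad\|\eta_s\|\le K$$

has probability at least $c_0$. With $q$ as in Lemma 7, fix $\eta^\circ$ of norm $1/2$ with $q(\eta^\circ)\ne0$. Let $M\ge2K+1$, $\tau\in(0,1)$ and $k=\lfloor(1+\tau)s\rfloor$. Consider the further event

$$\max_{s\le j\le k}\|\eta_j\|\le M,\qquad|q(\eta_k/M)|\ge|q(\eta^\circ)|/2 .$$

It occurs if $\eta_j$ closely follows the segment from $\eta_s$ to $M\eta^\circ$. By Donsker's theorem and the full support of Wiener measure, its conditional probability given the first $s$ samples is bounded away from zero for large $s$, uniformly over $\|\eta_s\|\le K$.

When both events occur, $\|x_j\|\le(K+2\tau M)\sqrt s$ for $s\le j\le k$, and $\|u_{k,s}\|\le\tau M\sqrt s$. If $\tau$ is small enough in terms of $M$, Eqs. (11) and (12) give $\|y_k\|\ge c_0\sqrt s/2$ for large $s$.

With positive probability, both events occur for infinitely many $s$. Since $e_k/\sqrt k\to0$ by Eq. (10), Eq. (15) then gives $\limsup\|z_k\|\ge cM$, with $c$ independent of $M$. The upper limit is constant w.p.1 and $M$ is arbitrary, so it is infinite. □

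**5. The rate of convergence.** We now prove Prop. 2. The case $\nu=0$ follows from Lemma 2, so we assume $\nu\ge1$.

The idea is as follows. Among the roughly $N^{1/3}$ blocks, about $N^{1/6}$ begin with a nearly singular $X_k$. Each of these displaces $y_k$ by about $N^{1/6}$. The order of the samples within the blocks randomizes these displacements enough for their squares to add, and the total is about $N^{1/4}$.

5.1. *Randomness within a block.* Let Assumption 2(a) hold. Using a linear right inverse of the map $X$, we may take the vectors $h$ in that assumption to be uniformly bounded. Let

$$\mathcal Z=\{\zeta\in\mathcal L:\det X(\zeta)=0\}.$$

The commuting skew-symmetric matrices $X(\zeta)$ and $X(h)$ are simultaneously diagonalizable over the complex numbers. The eigenvalues of $X(\zeta+th)$ thus move along the imaginary axis at unit speed in $t$. In particular, $\mathrm{dist}(\zeta,\mathcal Z)$ is at most a constant times the smallest singular value of $X(\zeta)$.

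Under Assumption 2(b), the same observation shows that $\det X(\zeta^*+th)$ has a zero of order exactly two at $t=0$. The Pfaffian of $X$ therefore has a nonzero gradient at $\zeta^*$, and $\mathcal Z$ is a smooth hypersurface near $\zeta^*$. Let $\mathcal Z^*$ be its intersection with a small closed ball around $\zeta^*$. On $\mathcal Z^*$ the nullity of $X$ is 2. The nonzero eigenvalues of $X$, and the projection of $m$ on $\mathbf N(X)$, are bounded away from zero there. We call block $i$ *resonant* if

$$\mathrm{dist}(S_{k_i},\sqrt N\mathcal Z^*)\le\sqrt L .$$

Let $\mathcal G$ be the $\sigma$-field generated by $S_N$ and the unordered collection of samples in each block. All $S_{k_i}$ are $\mathcal G$-measurable. Given $\mathcal G$, the orders within the blocks are independent and uniform, so the pairs $(\Psi_i,g_i)$ are conditionally independent.

We call block $i$ *typical* if the empirical covariance of its noise vectors is at least $\Gamma/2$ and $\mathbf E[\omega_i^4\mid\mathcal G]\le\kappa$. We fix $\kappa$, independently of $\alpha$, so that this has probability at least $1/2$ for large $N$. Whether a block is typical depends only on its own samples. For a random vector, $\mathrm{Var}$ denotes the sum of the variances of its coordinates.

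LEMMA 8. *There are $\alpha\in(0,1]$ and $c>0$ such that the following hold for all large $N$ and every typical block $i$.*

(a) *If $\epsilon_{k_i}\le\ell/\sqrt N$, then $\|\mathbf E[\Psi_i\mid\mathcal G]\|\le1-c$.*

(b) *If Assumption 2(b) holds and the block is resonant, then $\mathrm{Var}(\Psi_iw+g_i\mid\mathcal G)\ge cN^{1/3}$ for all $w\in\Re^\nu$.*

PROOF. We condition on $\mathcal G$ and write $s=k_i$ and $\omega=\omega_i$. Until $\alpha$ is chosen, all constants are independent of $\alpha$.

In case (a), put $\vartheta=0$ and $\zeta^0=\zeta_s$. In case (b), put $\vartheta=1$ and choose $\zeta^0$ so that $s\zeta^0$ is a point of $\sqrt N\mathcal Z^*$ within distance $\sqrt L$ of $S_s$. In both cases,

$$\|\zeta^0\|\le2\ell/\sqrt N,\qquad\|\zeta_{s+j}-\zeta^0\|\le\omega\sqrt L/N,\qquad\sum_{j=1}^L\|\zeta_{s+j}-\zeta^0\|\le\alpha\omega .$$

Let $X^0=X(\zeta^0)$ and $m^0=m(\zeta^0)$. Let $f$ be $\vartheta$ times the projection of $m^0$ on $\mathbf N(X^0)$, and put

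$$p_j=w+\vartheta\sum_{t=1}^je^{tX^0}m^0,\qquad\Lambda=\|w\|+L\|f\|.$$

In case (b), $\|m^0\|$, $\|f\|$ and the nonzero eigenvalues of $X^0$ all have exact order $N^{-1/2}$. Summing geometric series, we obtain in both cases $p_j=w+jf+O(\vartheta)$.

The vectors $e^{-jX^0}p_j$ solve the recursion with frozen coefficients $e^{-X^0}$ and $\vartheta m^0$. Variation of constants gives

$$\Psi_iw+\vartheta g_i=e^{-LX^0}p_L+\sum_{j=1}^L\Psi_{s+L,s+j}\Big[\big(e^{-X_{s+j}}-e^{-X^0}\big)e^{-(j-1)X^0}p_{j-1}+\vartheta(m_{s+j}-m^0)\Big].$$

Put $\Delta_j=X_{s+j}-X^0$. Duhamel's formula and orthogonality give

$$\|\Psi_{s+L,s+j}-e^{-(L-j)X^0}\|\le\alpha\omega,\qquad\|e^{-X_{s+j}}-e^{-X^0}\|\le\|\Delta_j\|,$$

$$e^{-X_{s+j}}-e^{-X^0}=-\Delta_je^{-X^0}+O\big(\|\Delta_j\|(\|X^0\|+\|\Delta_j\|)\big).$$

By Eq. (13), $\Delta_j$ is the sum of a $\mathcal G$-measurable matrix, the matrix $X(S_{s+j}-S_s)/s$, and an error $O(\omega L^{3/2}/N^2)$. Substituting these estimates, we obtain for large $N$

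$$\Psi_iw+\vartheta g_i=a-\frac1s\sum_{t=1}^LB_t\,\xi_{s+t}+O\big(\omega^2(\alpha^2\Lambda+\vartheta)\big). \tag{16}$$

Here $a$ is $\mathcal G$-measurable, and $B_t$ is the linear map

$$B_th=\sum_{j=t}^Le^{-(L-j)X^0}X(h)e^{-jX^0}p_{j-1}.$$

Choose $h$ by Assumption 2(a) at $\zeta^0$. Let $\bar B$ and $\bar\xi$ denote averages over the block. The variance formula for a linear statistic of a uniform permutation [Hoe51], together with typicality, gives

$$\mathrm{Var}\Big(\sum_tB_t\xi_{s+t}\Bigm|\mathcal G\Big)=\frac1{L-1}\sum_{t,j}\big\|(B_t-\bar B)(\xi_{s+j}-\bar\xi)\big\|^2\ge c\sum_t\|(B_t-\bar B)h\|^2 .$$

Because $X(h)$ commutes with $X^0$, the vector $B_th$ is the image under the orthogonal matrix $e^{-LX^0}X(h)$ of

$$\sum_{j=t}^Lp_{j-1}=\text{const}-tw-\tfrac12(t-1)(t-2)f+O(L\vartheta).$$

The functions $1,t,t^2$ are linearly independent on $[0,1]$. Hence, for large $L$,

$$\Big(\sum_t\|(B_t-\bar B)h\|^2\Big)^{1/2}\ge cL^{3/2}\Lambda-O(L^{3/2}\vartheta).$$

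Since $\mathbf E[\omega^4\mid\mathcal G]\le\kappa$, Eq. (16) yields

$$\mathrm{Var}(\Psi_iw+\vartheta g_i\mid\mathcal G)^{1/2}\ge\big(c\alpha-O(\alpha^2)\big)\Lambda-O(\vartheta).$$

Fix $\alpha$ so that the coefficient of $\Lambda$ is positive. Part (a) follows from $\|\mathbf E[\Psi_i\mid\mathcal G]w\|^2=\|w\|^2-\mathrm{Var}(\Psi_iw\mid\mathcal G)$. Part (b) follows from $\Lambda\ge L\|f\|\ge cN^{1/6}$. □

5.2. *The size of the orthogonal iteration.*

LEMMA 9. *Under Assumption 2(a), $\mathbf E[M_N^2]=O(\ell^6N^{1/2})$. If Assumption 2(b) also holds, there is $c>0$ such that for all large $N$,*

$$\mathbf P\big(\|u_{k_R,N}\|\ge cN^{1/4}\big)\ge c. \tag{17}$$

PROOF. For $\zeta\notin\mathcal Z$ we have $1+\|X(\zeta)^{-1}m(\zeta)\|=O(\|\zeta\|/\mathrm{dist}(\zeta,\mathcal Z))$. Lemma 3 thus gives, on $\Omega_N$,

$$\|g_i\|=O\bigg(\frac{\ell^2\sqrt N}{\max\{\mathrm{dist}(S_{k_i},\mathcal Z),\,N^{1/3}\}}\bigg).$$

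Integrating with Lemma 4(a), we obtain $\mathbf E\|g_i\|^p=O(\ell^{2p}N^{(p-1)/6})$ for $p=2,4$.

Define backward from $\chi_R=0$

$$\chi_i=\mathbf E[\Psi_i'(g_i+\chi_{i+1})\mid\mathcal G],\qquad D_i=\Psi_i'(g_i+\chi_{i+1})-\chi_i .$$

With $\Theta_i=\Psi_{k_i,N}'$, telescoping gives

$$\Theta_iu_{k_i,N}=\chi_0-\Theta_i\chi_i+Y_i,\qquad Y_i=\sum_{j<i}\Theta_jD_j. \tag{18}$$

Given $\mathcal G$, the $D_j$ are independent and centered, and $\Theta_j$ is orthogonal and depends only on earlier blocks. Hence $Y_i$ is conditionally a martingale.

Outside an event of probability $O(N^{-p})$ for every $p$, all $\epsilon_{k_i}$ are at most $\ell/\sqrt N$, and any $\lceil\ell\rceil$ consecutive blocks include a typical one. Lemma 8(a) then gives

$$\|\chi_i\|\le\sum_{j\ge i}(1-c)^{\lfloor(j-i)/\lceil\ell\rceil\rfloor}\,\mathbf E[\|g_j\|\mid\mathcal G].$$

The coefficients sum to $O(\ell)$. By Minkowski's inequality,

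$$\mathbf E\|\chi_i\|^p+\mathbf E\|D_i\|^p=O(\ell^{3p}N^{(p-1)/6}),\qquad p=2,4. \tag{19}$$

Apply Doob's inequality to $Y_i$, and bound $\max_i\|\chi_i\|^2$ by $\sum_i\|\chi_i\|^2$. Since $R=O(N^{1/3})$, Eq. (18) and Lemma 3 give the first assertion.

For the second assertion, let $Z$ be the number of blocks that are both resonant and typical. The set $\mathcal Z^*$ is a piece of a smooth hypersurface. Hence the neighborhood of radius $\frac12\sqrt{L/k_i}$ of $\sqrt{N/k_i}\,\mathcal Z^*$ has $\mathcal N(0,\Gamma)$ measure at least $cN^{-1/6}$. By the Prokhorov bound used in Lemma 4, each block is resonant with probability at least $cN^{-1/6}$. Typicality of block $i$ is independent of $S_{k_i}$, so $\mathbf E[Z]\ge cN^{1/6}$.

On the other hand, Lemma 4(a) and the independence of increments give

$$\mathbf E[Z^2]=O\Big(RN^{-1/6}\Big(1+\sum_{j=1}^Rj^{-1/2}\Big)\Big)=O(N^{1/3}).$$

By the Paley–Zygmund inequality, $Z\ge cN^{1/6}$ with probability at least $c$.

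We have $\|D_i\|=\|g_i-\Psi_i\chi_i+\chi_{i+1}\|$, and $\chi_i,\chi_{i+1}$ are $\mathcal G$-measurable. Lemma 8(b) with $w=-\chi_i$ therefore gives

$$\sigma^2:=\mathbf E[\|Y_R\|^2\mid\mathcal G]=\sum_i\mathbf E[\|D_i\|^2\mid\mathcal G]\ge cN^{1/3}Z .$$

By Burkholder's inequality and conditional independence,

$$\mathbf E[\|Y_R\|^4\mid\mathcal G]=O\Big(\sigma^4+\sum_i\mathbf E[\|D_i\|^4\mid\mathcal G]\Big).$$

By Eq. (19), the last sum has expectation $O(\ell^{12}N^{5/6})=o(N)$. With probability at least $c$ we thus have both $\sigma^2\ge c\sqrt N$ and $\mathbf E[\|Y_R\|^4\mid\mathcal G]=O(\sigma^4)$. The conditional Paley–Zygmund inequality gives $\mathbf P(\|Y_R\|\ge cN^{1/4})\ge c$. Finally, $\mathbf E\|\chi_0\|^2=o(\sqrt N)$, so Eq. (18) yields Eq. (17). □

PROOF OF PROPOSITION 2. The upper bounds follow from Lemmas 2 and 9, since $\varepsilon$ can be taken arbitrarily small.

For the lower bounds, fix $\delta\in(0,1/4)$, and suppose that $z_k=O(k^{-1/4-\delta})$ with positive probability. By the zero-one law of Section 3.1, this holds w.p.1. Apply Lemma 7 with $M=1+\|\eta_k\|\lesssim1$. Since $x_k\lesssim k^{1/4}$ and $q$ is homogeneous, we obtain

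$$q(\eta_k)\,y_k\lesssim k^{1/4-\delta}.$$

Let $I_k$ be the indicator of the event $|q(\eta_k)|\le k^{-\delta/2}$. Then $x_k\lesssim k^{1/4}(k^{-\delta/2}+I_k)$. Insert this bound, the assumed bound on $z_k$, and Eq. (10) into Eq. (11). This gives

$$N^{-1/4}u_{k_R,N}\ \lesssim\ N^{-\delta/2}+I_N+I_{k_R}+\frac1N\sum_{k=N}^{2N}I_k .$$

By Lemma 4(b), the right side has expectation $O(N^{-c})$. Hence $N^{-1/4}u_{k_R,N}\to0$ in probability, which contradicts Eq. (17).

Since $\delta$ is arbitrary, the upper exponent of $z_k$, and so of $r_k$, equals $-1/4$ w.p.1. If the upper exponent of $y_k$ were less than $1/4$ with positive probability, Eqs. (9) and (10) would make that of $z_k$ less than $-1/4$ on the same event. The upper exponent of $y_k$ is therefore $1/4$ w.p.1. □

**6. Concluding remarks.** Under Assumption 1, the noise acts on the nullspace of $A$, to first order, by a rotation and a translation. Outside the hidden subspace, the residual converges exactly when this rigid motion generically has a fixed point. Monotonicity of the samples is therefore not sufficient for convergence, and nullspace consistency is not necessary. Table 1 collects the examples.

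TABLE 1. *Almost sure behavior of the residual under Assumption 1*

| Samples | Case | Residual | Reference |
|---|---|---|---|
| Nondegenerate skew-symmetric noise | Odd nullity | Unbounded | Example 1 |
| Nondegenerate skew-symmetric noise | Even nullity | Upper exponent $-1/4$ | Example 1 |
| Bilinear game, nondegenerate noise | $n_1\ne n_2$ | Does not tend to 0 | Example 2 |
| Bilinear game, nondegenerate noise | $n_1=n_2$, $B$ singular | Upper exponent $-1/4$ | Example 2 |
| Any monotone samples with added sign noise | Proximal method | Upper exponent at most $-1/4$ | Example 4 |

These results describe the unmodified iterations, and we do not claim that Example 4 is preferable in practice to the schemes of [WB13] and [WB14]. We have not determined the best exponent in Prop. 1(a) outside the hypotheses of Prop. 2, nor whether observability is needed for unboundedness in Prop. 1(b). Our proofs use independence and exchangeability, so they do not cover Markov chain sampling.
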